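# How many probe vectors does a spatial log-determinant need? Sharp bounds for stationary covariances with exponential decay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov subspace approximations of the Gaussian likelihood replace the log-determinant by a weighted sum of quadratic forms in a few probe vectors. For random signs and for graph-coloring probes, the known error bounds grow with the sample size $N$. We determine how many probes such a sum needs for absolute error $\varepsilon$ when the probes may depend on the sampling locations but not on the covariance function. The locations are points of $\mathbb R^d$ with a minimum separation. The covariance functions are stationary, decay exponentially, have Hölder smoothness $\alpha$ away from the origin, and yield eigenvalues bounded away from zero. In the worst case over this class, and up to the trivial cap $N$, the number of probes is of exact order $\log^d(1/\varepsilon)$ if $\alpha>d$ and $\log^d(N/\varepsilon)$ if $\alpha<d$. For random probes and root mean squared error, the threshold is $d/2$. For regular parametric models in the class with $\alpha>d/2$, the Krylov estimator can be brought within $O(N^{-1})$ of the maximum likelihood estimator. No fixed number of sign vectors attains a smaller order for all such models.

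**KEYWORDS**

iterated rounding, log-determinant, lower bound, maximum likelihood estimation, probing, spatial statistics

## 1 | INTRODUCTION

Likelihood inference for a Gaussian random field observed at $N$ locations requires a linear solve and a log-determinant at every parameter value visited. For large $N$, both are often computed from matrix-vector products. Liu et al. (2022) analyze such a procedure under increasing domain asymptotics. They use $l$ conjugate gradient (CG) steps for the solve. For the log-determinant they use $m$ Lanczos steps on each of $N_v$ Rademacher vectors, following Hutchinson (1990) and Ubaru et al. (2017). They obtain root-$N$ consistency when $l$ and $m$ are of order $\log N$, and they take $N_v=1$ in practice.

The CG and Lanczos errors decrease geometrically, so the accuracy of this likelihood is limited by the probe vectors. Rademacher probes leave an error of order $(N/N_v)^{1/2}$ in the log-determinant (see Cortinovis & Kressner, 2022, for tail bounds). Likelihood comparisons between models and Bayes factors, however, are sensitive to errors of order one. We ask how far the method can be improved by changing only the probes.

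Several designed probes have been studied. Stein et al. (2013) use factorial designs within spatial blocks and show that they never increase the variance of the approximate score. Probing methods color the locations so that points of the same color are far apart, and spend one vector per color (Aune et al., 2014; Tang & Saad, 2012). The results closest to ours concern exponentially decaying matrix functions on lattices. In our notation, Frommer et al. (2021) bound the error of deterministic probing by $CN\exp(-cN_v^{1/d})$. Frommer et al. (2023) reduce the factor $N$ to $N^{1/2}$, in root mean square, by attaching random signs. These bounds need neither stationarity nor smoothness, and both call for order $\log^d(N/\varepsilon)$ probes.

Another approach reduces the variance with a preconditioner built from the covariance matrix (Cortinovis & Toni, 2026; Wenger et al., 2022). The gain then depends on the quality of the preconditioner. Lower bounds for spectral sums are known when the matrix is a black box (Chewi et al., 2023; Dereziński et al., 2026). Their hard instances are randomly rotated matrices, so they do not apply to stationary covariances at known locations.

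We consider well-conditioned stationary covariances with exponential decay and Hölder smoothness $\alpha$, at separated locations. If $\alpha>d$, we remove the sample size from the probing bound: sign vectors computed from the locations alone have error at most $C\exp(-cN_v^{1/d})$ for all these covariances at once. We also prove lower bounds for every weighted sum of $N_v$ quadratic forms whose vectors and weights do not depend on the covariance. Together, the bounds give the optimal power of $N$ for every $\alpha$. They also give the optimal number of probes up to a constant factor, except at one critical smoothness for each error criterion. Finally, we find the optimal power of $N$ in the distance between the Krylov estimator and the maximum likelihood estimator (MLE).

Section 2 presents the construction, the lower bounds and their consequences for estimation. Section 3 treats computational cost, Section 4 considers Matérn models, and Section 5 concludes. All proofs are in the Appendix.

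## 2 | METHODOLOGY

Let $s_1,\dots,s_N\in\mathbb R^d$ be the sampling locations, with $N\ge2$. For an even function $\gamma$ on $\mathbb R^d$, write $\Gamma[\gamma]=[\gamma(s_i-s_j)]_{i,j=1}^N$. If $y$ is a zero-mean Gaussian vector with covariance matrix $\Gamma(\theta)=\Gamma[\gamma(\cdot;\theta)]$, its log-likelihood is

$$\ell(\theta)=-(N/2)\log(2\pi)-(1/2)\log\det\Gamma(\theta)-(1/2)y^\top\Gamma(\theta)^{-1}y .$$

The Krylov approximation of Liu et al. (2022) is

$$\tilde\ell(\theta)=-(N/2)\log(2\pi)-(1/2)\Xi_m(\theta)-(1/2)y^\top z_l(\theta). \tag{1}$$

Here $z_l$ is the $l$th CG iterate for $\Gamma z=y$, started at zero. The term $\Xi_m$ averages, over the probe vectors $\chi$, the $m$-point Lanczos quadrature for $\chi^\top(\log\Gamma)\chi$.

### 2.1 | Probing rules and the covariance class

A *probing rule with $N_v$ vectors* is a real symmetric $N\times N$ matrix $W$ of rank at most $N_v$. It approximates $\log\det\Gamma$ by $\mathrm{tr}(W\log\Gamma)$, with error

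$$\Delta_W(\gamma)=\mathrm{tr}\{(W-I)\log\Gamma[\gamma]\}.$$

This covers every weighted sum of $N_v$ quadratic forms in $\log\Gamma$. The rule may be random and may depend on the locations, but it may not depend on $\gamma$. We call $W$ a *sign rule* if it is the average of at most $N_v$ matrices $\chi\chi^\top$ with $\chi\in\{-1,1\}^N$. A sign rule can be used in (1) with no other change to the algorithm.

Throughout, we assume the following.

(A1) $\|s_i-s_j\|\ge1$ for all $i\ne j$.

For $\alpha>0$, let $C^\alpha$ consist of the functions whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded and whose $k$th derivatives are Hölder continuous with exponent $\alpha-k\in(0,1]$. Fix $\alpha,a,L,\lambda>0$ and define

$$\|\gamma\|_*=\|\gamma\|_{C^\alpha}+\sup_u e^{a\|u\|}|\gamma(u)|,\qquad \mathcal G=\{\gamma\text{ real and even}:\ \|\gamma\|_*\le L,\ \Gamma[\gamma]\succeq\lambda I\}.$$

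Let $\mathcal G^+$ consist of the members of $\mathcal G$ that agree on $\{0\}\cup\{\|u\|\ge1\}$ with a positive definite function on $\mathbb R^d$. These are the members that come from a stationary random field.

Assumption (A1) is the separation condition in lemma 7 of Liu et al. (2022), after a choice of units. Under (A1), the values of $\gamma$ on $0<\|u\|<1$ never enter $\Gamma[\gamma]$. A nugget or a cusp at the origin can therefore be smoothed without changing the matrix, and $\alpha$ measures smoothness *away from the origin*. The sum $\sum_je^{-a\|s_i-s_j\|}$ is bounded under (A1). Hence there is a constant $\bar\lambda>\lambda$ with $\Gamma[\gamma]\preceq\bar\lambda I$ for all $\gamma\in\mathcal G$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $d,\alpha,a,L,\lambda$ and on fixed exponents. They never depend on the locations, on $N$ or $N_v$, or on the budget $K$ introduced below.

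### 2.2 | Log-determinant approximation via iterated rounding

The construction has three ingredients.

*Colorings.* Divide $\mathbb R^d$ into half-open cubes of side $1/(2\sqrt d)$, each of which contains at most one location. The *$g$-coloring* labels a location by the integer coordinates of its cube modulo $g$. It uses at most $g^d$ colors, and two locations of the same color are more than $(g-1)/(2\sqrt d)$ apart.

*Probe vectors.* Let $N_v'$ be the largest power of two not exceeding $N_v$, and put $g_0=\lfloor (N_v')^{1/d}\rfloor\ge N_v^{1/d}/4$. Let $\mathrm{col}(i)\in\{1,\dots,N_v'\}$ number the $g_0$-color of $s_i$. Set $\Pi_{ij}=1$ if $i\neq j$ and $\mathrm{col}(i)=\mathrm{col}(j)$, and $\Pi_{ij}=0$ otherwise. Given $x\in\{-1,1\}^N$ and a Hadamard matrix $H$ of order $N_v'$, the $r$th probe has entries $x_iH_{r,\mathrm{col}(i)}$. The resulting sign rule is

$$W=I+\Pi\circ xx^\top, \tag{2}$$

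where $\circ$ is the entrywise product. Taking $x_i\equiv1$ gives classical probing, and independent signs give stochastic probing. We choose $x$ so that the remaining errors cancel.

*Test matrices.* For $j\ge1$, let $\mathcal P_j$ be the set of functions $u^\mu 1(\|u\|\le j^2)$, where $u^\mu$ is a monomial of even total degree at most $2^j$. For $J\ge1$, put $j_0=\max\{1,\lfloor(\log_2J)/(2d)\rfloor\}$. Form a list of functions $\psi_\iota$ with weights $w_\iota$, repetitions allowed:

- the members of $\mathcal P_{j_0}$ enter with weight $0$;
- for each $j_0<j\le J$, the members of $\mathcal P_{j-1}\cup\mathcal P_j$ enter with weight $j$.

For a multi-index $\nu=(\nu_\iota)$, let $M_\nu$ be the coefficient of $\prod_\iota c_\iota^{\nu_\iota}$ in the matrix polynomial $(\sum_\iota c_\iota\Gamma[\psi_\iota])^{|\nu|}$. Each $M_\nu$ is real and symmetric, and depends only on the locations. Define

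$$\mathcal I_J=\Big\{\nu:\ |\nu|\le J^2,\ \sum_\iota\nu_\iota w_\iota\le J\Big\},\qquad n_J=|\mathcal I_J|,$$

with $\mathcal I_0=\emptyset$ and $n_0=0$.

Algorithm 1 moves $x$ from the center of the cube $[-1,1]^N$ to a vertex. A coordinate is *free* while $|x_i|<1$.

---

**Algorithm 1.** Construction of the probe vectors

**Input:** the locations, the number $N_v\ge1$, and a budget $1\le K\le N$.

**Initialization:** $x=0$.

**For** $k=\lceil\log_2N\rceil,\dots,2,1$, perform the following stage.

1. Put $g_k=\lceil2\sqrt d\,k^4\rceil+1$. Let $J_k$ be the largest $J\in\{0,\dots,k\}$ with $n_J\le\min(K,2^{k-2}g_k^{-d})$.
2. **While** some class of the $g_k$-coloring contains a set $F$ of $2n_{J_k}+1$ free coordinates:
   - Compute an orthonormal basis $v_1,v_2,\dots$ of
   $$U=\{v\in\mathbb R^N:\ \mathrm{supp}\,v\subset F,\ \ v^\top(\Pi\circ M_\nu)x=0\text{ for all }\nu\in\mathcal I_{J_k}\}.$$
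   - Let $a_i^+,a_i^->0$ be the largest numbers with $x\pm a_i^\pm v_i\in[-1,1]^N$.
   - Draw $i$ with probability proportional to $1/(a_i^+a_i^-)$.
   - Replace $x$ by $x+a_i^+v_i$ with probability $a_i^-/(a_i^++a_i^-)$, and by $x-a_i^-v_i$ otherwise.

**Output:** the sign rule (2).

---

Each move fixes at least one coordinate, so there are at most $N$ moves. Stage $k$ leaves at most $2n_{J_k}g_k^d\le2^{k-1}$ free coordinates. Since $J_1=0$, none is left at the end.

Moving in the null space of a shrinking set of constraints is the method of Beck and Fiala (1981). Its use with mean-zero random moves follows Lovett and Meka (2015) and Bansal (2019). Our constraints are quadratic in $x$, but they become linear because only distant coordinates move together.

**Theorem 1.** *Assume (A1) and let $0<t<\alpha/d$. Every possible output $W$ of Algorithm 1 satisfies*

$$\sup_{\gamma\in\mathcal G}|\Delta_W(\gamma)|\le C\exp(-cN_v^{1/d})\,(1+NK^{-t}). \tag{3}$$

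*Moreover,*

$$\sup_{\gamma\in\mathcal G}\{\mathbb E\,\Delta_W(\gamma)^2\}^{1/2}\le C\exp(-cN_v^{1/d})\,(1+N^{1/2}K^{-t}). \tag{4}$$

The proof is in Appendix A.1. The algorithm uses none of $\alpha,a,L,\lambda$, so one set of probes serves all the classes. With $K=N$ and a suitable $t$, the sample size drops out of (3) when $\alpha>d$, and out of (4) when $\alpha>d/2$. In particular, for $\alpha>d$ a single sign vector $x$ satisfies

$$\big|x^\top(\log\Gamma[\gamma])x-\log\det\Gamma[\gamma]\big|\le C\qquad\text{for all }\gamma\in\mathcal G .$$

### 2.3 | Lower bounds and the optimal number of probes

For the lower bounds, the class must not be too small. We require $\lambda\le1/6$ and $L\ge L_0$, where $L_0=L_0(d,\alpha,a)$ is specified in the Appendix. Write $x_+=\max(x,0)$.

**Theorem 2.** *Let $\lambda\le1/6$, $L\ge L_0$ and $1\le N_v\le N-2$. For each statement below, there are $N$ locations in a cube of volume at most $CN$ that satisfy (A1) and for which the statement holds.*

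*(a) Every deterministic probing rule with $N_v$ vectors satisfies*

$$\sup_{\gamma\in\mathcal G}|\Delta_W(\gamma)|\ge\exp(-CN_v^{1/d})\,N^{(1-\alpha/d)_+}.$$

*If $\alpha\ge d/2$, the supremum may be restricted to $\mathcal G^+$.*

*(b) Every random probing rule with $N_v$ vectors satisfies*

$$\sup_{\gamma\in\mathcal G^+}\{\mathbb E\,\Delta_W(\gamma)^2\}^{1/2}\ge\exp(-CN_v^{1/d})\,N^{(1/2-\alpha/d)_+}.$$

Thus, for $K=N$, neither the powers of $N$ nor the power $1/d$ of $N_v$ in Theorem 1 can be improved. After division by $N$, the rates $N^{-\alpha/d}$ and $N^{-1/2-\alpha/d}$ are those of Bakhvalov (1959) for deterministic and randomized integration of $C^\alpha$ functions. For a fixed number of probes, they stop improving at $N^{-1}$.

Let $N_v^{\rm det}(N,\varepsilon)$ be the smallest $N_v\ge1$ such that every set of $N$ locations satisfying (A1) admits a deterministic rule with $\sup_{\mathcal G}|\Delta_W|\le\varepsilon$. Define $N_v^{\rm ran}(N,\varepsilon)$ in the same way for random rules and root mean squared error.

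**Corollary 1.** *Let $\lambda\le1/6$ and $L\ge L_0$. Uniformly in $N\ge2$ and $0<\varepsilon\le1/2$,*

$$N_v^{\rm det}(N,\varepsilon)\asymp\begin{cases}\min\{N,\log^d(1/\varepsilon)\},&\alpha>d,\\ \min\{N,\log^d(N/\varepsilon)\},&\alpha<d,\end{cases}$$

$$N_v^{\rm ran}(N,\varepsilon)\asymp\begin{cases}\min\{N,\log^d(1/\varepsilon)\},&\alpha>d/2,\\ \min\{N,\log^d(N/\varepsilon)\},&\alpha<d/2.\end{cases}$$

*The same statements hold with $\mathcal G^+$ in place of $\mathcal G$.*

Both results are proved in Appendix A.2. Below the thresholds, the probe counts of classical and stochastic probing are optimal up to a constant. Above them, a number of probes that does not depend on $N$ suffices.

### 2.4 | Parameter estimation

Let $\Theta\subset\mathbb R^q$ be compact and convex, with the true value $\theta_0$ in its interior. The model may vary with $N$, provided that $\Theta$, $\theta_0$ and the constants in the following conditions do not.

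(A2) For all $\theta\in\Theta$, $\gamma(\cdot;\theta)\in\mathcal G$. For each $u$, $\gamma(u;\theta)$ is three times continuously differentiable in $\theta$. These derivatives, as functions of $u$, have $\|\cdot\|_*$ norm at most $L$.

(A3) For some $c_*>0$, $\|\Gamma(\theta)-\Gamma(\theta_0)\|_F^2\ge c_*N\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.

Assumption (A2) places the model and its derivatives in the smoothness class. Assumption (A3), in which $\|\cdot\|_F$ is the Frobenius norm, combines identifiability with nondegenerate information. In results that use these conditions, constants may also depend on $\Theta,\theta_0$ and $c_*$.

Let $\hat\theta$ and $\tilde\theta$ be measurable global maximizers of $\ell$ and $\tilde\ell$ over $\Theta$, with probes drawn independently of $y$. Let $\kappa_0$ be the largest condition number of $\Gamma(\theta)$ on $\Theta$, and put $\rho=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$.

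**Theorem 3.** *Assume (A1)–(A3) and let $0<t<\alpha/d$. There is a constant $K_0$ such that the probes of Algorithm 1, with $K_0\le K\le N$ and $1\le N_v\le N$, give*

$$\{\mathbb E\|\tilde\theta-\hat\theta\|^2\}^{1/2}\le C\exp(-cN_v^{1/d})\,(N^{-1}+N^{-1/2}K^{-t})+C(\rho^l+\rho^m).$$

*In particular, if $\alpha>d/2$, $K=N$ and $l,m\ge(\sqrt{\kappa_0}/2)\log N$, this distance is $O(N^{-1})$.*

For comparison, theorem 2 of Liu et al. (2022) places a local maximizer of $\tilde\ell$ within $O_p(N^{-1/2})$ of $\theta_0$, and hence of the MLE, with the same order of $l$ and $m$. The next result shows that the power of $N$ in Theorem 3 is optimal.

**Theorem 4.** *Let $\lambda\le1/6$ and $L\ge L_0$, and fix $N_v$. At the locations of Theorem 2(b), take any sequence of deterministic or random sign rules with $N_v$ vectors. Run CG and Lanczos to termination. Then there is a sequence of one-parameter models in $\mathcal G^+$, satisfying (A2) and (A3), for which*

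$$\liminf_{N\to\infty}N^{\min(1,\,1/2+\alpha/d)}\{\mathbb E|\tilde\theta-\hat\theta|^2\}^{1/2}\ge\exp(-CN_v^{1/d}).$$

Theorems 3 and 4 are proved in Appendices A.3 and A.4.

## 3 | COMPUTATIONAL ASPECTS

### 3.1 | Cost of a likelihood evaluation

An evaluation of (1) takes at most $l+mN_v$ matrix-vector products, as it does with Rademacher probes. Appendix A.3 shows that every sign rule satisfies

$$\big|\tilde\ell(\theta)-\ell(\theta)+\tfrac12\Delta_W\{\gamma(\cdot;\theta)\}\big|\le C(\|y\|^2\rho^{2l}+N\rho^{2m}). \tag{5}$$

Suppose that $\alpha>d$ and $\|y\|^2=O(N)$. By (3) and (5), the whole log-likelihood surface is then accurate to within $\varepsilon$ at a cost of $O\{\log^d(1/\varepsilon)\log(N/\varepsilon)\}$ products per evaluation. For fixed $\varepsilon$ and a matrix with $O(N)$ nonzero entries, this is $O(N\log N)$ operations. The earlier probing bounds give $O(N\log^{d+1}N)$ for the same accuracy.

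### 3.2 | Cost of constructing the probes

The probes are computed once for a given set of locations. Suppose that these lie in a cube of volume $O(N)$, so that neighbors can be read from an array of cells. We count operations in real arithmetic and treat the sets $\mathcal I_J$, which depend only on $J$ and $d$, as tabulated.

The rows of $M_\nu$ follow from the recursion

$$M_0=I,\qquad M_\nu=\sum_{\iota:\nu_\iota>0}M_{\nu-e_\iota}\Gamma[\psi_\iota].$$

For $\nu\in\mathcal I_J$, the sum has at most $J^2$ terms and each row has $O(J^{4d})$ nonzero entries. A new row therefore costs a polynomial in $J$. Since $n_J\ge2^{J-1}$, only $J\le1+\log_2K$ occurs. Each move needs $O(K^2)$ rows and $O(K^3)$ operations of linear algebra. Sorting free coordinates by color costs $O(N)$ over all stages. The total is $O(NK^3+NN_v)$.

If $1<t<\alpha/d$, the budget $K=\lceil N^{1/t}\rceil$ already removes $N$ from (3). The construction then costs $O(N^{1+3/t}+NN_v)$.

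## 4 | MATÉRN EXAMPLE

Consider a Matérn covariance with any fixed smoothness parameter. Let its variance, range and nugget vary in compact subsets of $(0,\infty)$. This function and its parameter derivatives are infinitely differentiable away from the origin and decay exponentially. The nugget bounds the eigenvalues from below. After smoothing inside the unit ball, (A2) therefore holds for every $\alpha$, with suitable $a,L,\lambda$. This includes the exponential covariance.

Consequently, at any planar locations satisfying (A1), $O\{\log^2(1/\varepsilon)\}$ sign vectors give all the log-determinants in this family to within $\varepsilon$. For fixed $\varepsilon$ and any $\delta>0$, they can be constructed in $O(N^{1+\delta})$ operations.

The Wendland taper used by Liu et al. (2022) has Lipschitz third derivatives away from the origin. A Matérn covariance multiplied by this taper, with a fixed taper range, thus has $\alpha=4$. The bound $C\exp(-cN_v^{1/d})$ applies to it for all $d\le3$.

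## 5 | CONCLUSION

For well-conditioned stationary covariances with exponential decay at separated locations, smoothness away from the origin decides whether the number of probes must grow with $N$. The threshold is $\alpha=d$ for deterministic rules and $\alpha=d/2$ for random rules. The optimal number of probes exactly at the thresholds remains open.

The lower bounds are worst-case statements about probing rules. They do not cover arbitrary matrix-vector algorithms, and a special design or a single parametric family may allow smaller errors. The upper bounds concern orders of magnitude. Algorithm 1 is tuned for a short proof, and its constraints become active only at very large $N$. We make no claim about its performance on datasets of present size.

## APPENDIX. TECHNICAL DETAILS

We write $\|M\|_2$ for the spectral norm and $\|M\|_\infty$ for the largest absolute row sum, so that $\|M\|_2^2\le\|M\|_\infty\|M^\top\|_\infty$. A matrix has *range $R$* if $M_{ij}=0$ whenever $\|s_i-s_j\|>R$. By (A1) and a volume comparison,

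$$\#\{j:\|s_i-s_j\|\le R\}\le(2R+1)^d. \tag{6}$$

In particular, $\|\Gamma[\eta]\|_2\le\|\Gamma[\eta]\|_\infty\le C\|\eta\|_*$ for every even function $\eta$.

Fix a smooth, even, positive definite function $\varphi$, supported in the open unit ball, with $0\le\varphi\le1=\varphi(0)$. A normalized self-convolution of a nonnegative even bump has these properties. Then $\Gamma[\varphi]=I$. We set $L_0=3(\|\varphi\|_*+4)$.

### A.1 Proof of Theorem 1

Put $b_0=1-\lambda/(2\bar\lambda)$ and $b_1=(1+b_0)/2$. Call $\Lambda$ *admissible* if

$$\Lambda=\log(I-A)=-\sum_{k\ge1}A^k/k,\qquad A=\Gamma[\eta],\qquad\|A\|_2\le b_0,$$

for a complex-valued even function $\eta$ with $\|\eta\|_*\le\|\varphi\|_*+(L+1)/\bar\lambda$. Complex values are needed in Lemma 7.

**Lemma 1.** *If $\Lambda$ is admissible, then $\|\Lambda\|_\infty\le C$ and, for all $R\ge0$,*

$$\max_i\sum_{j:\|s_i-s_j\|>R}|\Lambda_{ij}|\le Ce^{-cR}.$$

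*Proof.* We use the conjugation argument of Combes and Thomas (1973). Fix $j$ and $0<\mu\le a/2$, and let $D$ be diagonal with $D_{ii}=e^{\mu\|s_i-s_j\|}$. With $r=\|s_i-s_k\|$, the triangle inequality gives

$$|(DAD^{-1}-A)_{ik}|\le Ce^{-ar}(e^{\mu r}-1)\le C\mu re^{-ar/2}.$$

By (6), the absolute row and column sums of this matrix are at most $C\mu$. For a small constant $\mu$ we obtain $\|DAD^{-1}\|_2\le b_1$, and so $\|D\Lambda D^{-1}\|_2\le-\log(1-b_1)$. The $(i,j)$ entry of $D\Lambda D^{-1}$ is $e^{\mu\|s_i-s_j\|}\Lambda_{ij}$. Thus $|\Lambda_{ij}|\le Ce^{-\mu\|s_i-s_j\|}$, and (6) completes the proof. ∎

Cohen and DeVore (2016) showed that holomorphic maps preserve algebraic rates of linear approximation up to a loss of about one power. Li and Zhang (2026) made the loss arbitrarily small. The next lemma is an instance of this principle. We prove it directly because we need explicit spaces of short range that do not depend on the class.

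**Lemma 2.** *Let $\mathcal M_J$ be the complex span of $\{M_\nu:\nu\in\mathcal I_J\}$, with $\mathcal M_0=\{0\}$.*

*(i) Every member of $\mathcal M_J$ has range $J^4$, and $n_J\le2^{dJ+o(J)}$ as $J\to\infty$.*

*(ii) Let $0<\beta<\alpha$. For every admissible $\Lambda$ and every $J\ge0$, some $M\in\mathcal M_J$ satisfies $\|\Lambda-M\|_\infty\le C2^{-\beta J}$.*

*Proof.* (i) Each $M_\nu$ is a sum of products of at most $J^2$ matrices of range $J^2$. This gives the range.

For the count, note that $|\mathcal P_j|\le2^{d(j+1)}$. There are at most $4^d\sqrt J$ functions of weight zero. The corresponding coordinates of $\nu$ can be chosen in at most $(J^2+1)^{4^d\sqrt J}=2^{o(J)}$ ways.

The other coordinates describe a multiset of $k\le J/j_0$ functions whose weights $j_1,\dots,j_k$ sum to at most $J$. There are at most $\binom Jk$ such weight sequences. Each allows at most $\prod_i2^{d+1}2^{dj_i}\le2^{(d+1)k}2^{dJ}$ choices of functions. Since $j_0\to\infty$,

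$$\sum_{k\le J/j_0}\binom Jk2^{(d+1)k}=2^{o(J)},$$

which proves (i).

(ii) By Lemma 1, $M=0$ works for bounded $J$, so let $J$ be large. Jackson's theorem states that $f\in C^\alpha([-1,1]^d)$ is uniformly within $Ck^{-\alpha}\|f\|_{C^\alpha}$ of a polynomial of total degree at most $k$ (Timan, 1963, chapter 5). Apply it to $\eta(j^2\,\cdot)$ with $k=2^j$, and take even parts. This gives $\eta_j$ in the complex span of $\mathcal P_j$ with $|\eta-\eta_j|\le Cj^{2\alpha}2^{-\alpha j}$ on $\|u\|\le j^2$.

Put $A_j=\Gamma[\eta_j]$ and fix $\beta'\in(\beta,\alpha)$. By (6),

$$\|A-A_j\|_2\le Cj^{2d+2\alpha}2^{-\alpha j}+Ce^{-aj^2/2}\le C2^{-\beta'j}.$$

For complex $z$, define

$$A(z)=A_{j_0}+\sum_{j=j_0+1}^Jz^j(A_j-A_{j-1}),\qquad T(z)=-\sum_{k=1}^{J^2}\frac{A(z)^k}k=\sum_{i\ge0}T_iz^i .$$

We have $A(z)=\sum_\iota z^{w_\iota}c_\iota\Gamma[\psi_\iota]$ for some scalars $c_\iota$. Hence $T_i$ is a linear combination of the $M_\nu$ with $|\nu|\le J^2$ and $\sum_\iota\nu_\iota w_\iota=i$. It follows that $M=\sum_{i\le J}T_i$ belongs to $\mathcal M_J$.

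On $|z|\le2^\beta$ we have $\|A(z)-A\|_2\le C2^{-(\beta'-\beta)j_0}$. For large $J$, therefore, $\|A(z)\|_2\le b_1$ and $\|T(z)\|_2\le C$ on this disc. Cauchy's estimate gives $\|T_i\|_2\le C2^{-\beta i}$, so $\|T(1)-M\|_2\le C2^{-\beta J}$. Since $A(1)=A_J$,

$$\|T(1)-\Lambda\|_2\le\sum_{k\ge1}b_1^{k-1}\|A_J-A\|_2+\sum_{k>J^2}b_0^k\le C2^{-\beta J}.$$

Thus $\|\Lambda-M\|_2\le C2^{-\beta J}$. In each row, apply Cauchy–Schwarz and (6) to the entries within distance $J^4$, and Lemma 1 to the rest. We obtain

$$\|\Lambda-M\|_\infty\le CJ^{2d}2^{-\beta J}+Ce^{-cJ^4}.$$

Running the argument with a slightly larger $\beta$ absorbs the factor $J^{2d}$. ∎

Define $Q_M(x)=x^\top(\Pi\circ M)x$.

**Lemma 3.** *Let $x$ be the final vector of Algorithm 1, and let $\Lambda$ be admissible. Then $|Q_\Lambda(x)|$ is always bounded by the right side of (3), and $\{\mathbb E|Q_\Lambda(x)|^2\}^{1/2}$ is bounded by the right side of (4).*

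*Proof.* By increasing $t$ slightly, we may assume $t\notin\{1/2,1\}$. Since $Q_\Lambda(0)=0$, it suffices to bound the change of $Q_\Lambda$ in each stage. Fix a stage $k$, and let $x'$ and $x''$ be the vectors at its start and end. At most $2^k$ coordinates of $x'$ are free.

*Step 1: conserved quantities.* Let $M$ be symmetric with range $k^4$, and let $v$ be a move in this stage. The locations in $F$ are more than $k^4$ apart, and $\Pi$ has zero diagonal. Hence $v^\top(\Pi\circ M)v=0$ and

$$Q_M(x+v)-Q_M(x)=2v^\top(\Pi\circ M)x. \tag{7}$$

By Lemma 2(i) and the definition of $U$, $Q_M$ is constant during the stage for every $M\in\mathcal M_{J_k}$.

*Step 2: the remainder.* Choose $\beta<\alpha$, $d'>d$ and $t'$ with $t<t'<\beta/d'$. If $J_k<k$, the maximality of $J_k$ and Lemma 2(i) give

$$C2^{d'J_k}\ge n_{J_k+1}>\min(K,2^{k-2}g_k^{-d}).$$

Since $g_k\le Ck^4$, this implies $2^{-\beta J_k}\le C\min(K,2^k)^{-t'}$. The same inequality is immediate if $J_k=k$.

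Lemma 1 and the definition of $\Pi$ give $\|\Pi\circ\Lambda\|_\infty\le C\exp(-cN_v^{1/d})$. Let $M$ be either zero or the approximation in Lemma 2(ii), whichever makes $\|\Pi\circ(\Lambda-M)\|_\infty$ smaller. Put $E=\Lambda-M$. The inequality $\min(X,Y)\le X^{t/t'}Y^{1-t/t'}$ yields

$$\|\Pi\circ E\|_\infty\le\epsilon_k:=C\exp(-cN_v^{1/d})\min(K,2^k)^{-t}.$$

By Step 1, $Q_\Lambda$ and $Q_E$ change by the same amount during the stage.

*Step 3: the sure bound.* We have $\|x''-x'\|_1\le2^{k+1}$ and $\|x''+x'\|_\infty\le2$. Therefore

$$|Q_E(x'')-Q_E(x')|=|(x''-x')^\top(\Pi\circ E)(x''+x')|\le2^{k+2}\|\Pi\circ E\|_\infty\le 2^{k+2}\epsilon_k. \tag{8}$$

*Step 4: the mean square bound.* Conditionally on the past, a move $v$ has mean zero. Given also the index $i$, its second moment matrix is $a_i^+a_i^-v_iv_i^\top$. The probabilities for $i$ thus give $\mathbb E(vv^\top\mid\text{past})=\sigma^2P_U$ for a scalar $\sigma^2$, where $P_U$ is the orthogonal projection onto $U$. Also $\dim U\ge n_{J_k}+1\ge|F|/2$. For any complex vector $\xi$ determined by the past, it follows that

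$$\mathbb E(|v^\top\xi|^2\mid\text{past})\le\sigma^2|F|\,\|\xi\|_\infty^2\le2\|\xi\|_\infty^2\,\mathbb E(\|v\|^2\mid\text{past}). \tag{9}$$

Write $E=E_1+E_2$, where $E_1$ keeps the entries within distance $k^4$. By (7), $Q_{E_1}(x)$ is a martingale over the moves of the stage, of which there are at most $N$. Orthogonality of martingale increments and (9) give

$$\mathbb E|Q_{E_1}(x'')-Q_{E_1}(x')|^2\le8\epsilon_k^2\,\mathbb E\sum_{\rm moves}\|v\|^2=8\epsilon_k^2\,\mathbb E(\|x''\|^2-\|x'\|^2)\le8\epsilon_k^22^k.$$

The nonzero entries of $E_2$ are entries of $\Lambda$. By Lemma 1, $\|\Pi\circ E_2\|_\infty\le C\exp(-ck^4-cN_v^{1/d})$. The argument for (8) bounds the change of $Q_{E_2}$ by $2^{k+2}$ times this quantity. These changes sum over $k$ to at most $C\exp(-cN_v^{1/d})$.

*Step 5: summation.* For $p\in\{1/2,1\}$, since $t\ne p$ and $K\le N$,

$$\sum_{k\le\lceil\log_2N\rceil}2^{pk}\min(K,2^k)^{-t}\le\sum_{k\le\lceil\log_2N\rceil}\big(2^{pk}K^{-t}+2^{(p-t)k}\big)\le C(1+N^pK^{-t}).$$

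Step 3 and the case $p=1$ prove the first claim. Step 4, Minkowski's inequality and the case $p=1/2$ prove the second. ∎

*Proof of Theorem 1.* For $\gamma\in\mathcal G$, take $\eta=\varphi-\gamma/\bar\lambda$. Then $\Lambda=\log\Gamma[\gamma]-(\log\bar\lambda)I$ is admissible. By (2) and the zero diagonal of $\Pi$, $\Delta_W(\gamma)=Q_\Lambda(x)$. Now apply Lemma 3. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Put $r=N_v+2$, and let $n\ge1$ be an integer with $rn^d\le N$. We build $n^d$ clusters of $r$ locations. Each cluster is a slightly deformed copy of a template with distinct lags.

*The template.* Let $z_1,\dots,z_r$ be distinct points of $\{1,\dots,\lceil r^{1/d}\rceil\}^d$, and let $e_1$ be the first coordinate vector. Define

$$w=\frac1{16r^3},\qquad D=3\sqrt d\,\lceil r^{1/d}\rceil,\qquad p_i=3z_i+4w(i+2ri^2)e_1,\qquad\tau_{ij}=p_i-p_j .$$

The offsets $4w(i+2ri^2)$ lie in $(0,3/4]$. For $i\neq j$, the integer $(i-j)\{1+2r(i+j)\}$ is nonzero. It determines $(i,j)$, because its residue modulo $2r$ determines $i-j$. Hence the vectors $\tau_{ij}$, $i\ne j$, are at distance at least $4w$ from each other and from $3\mathbb Z^d$. They also satisfy $2<\|\tau_{ij}\|\le D$.

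*The locations.* Choose $c_0\in(0,1]$ with $\varphi\ge1/2$ on $\|u\|\le c_0$, and put $\delta=c_0w/(rn\sqrt d)$. For $b\in\{1,\dots,n\}^d$, cluster $b$ consists of

$$s_{b,i}=3Db+p_i+i\delta b,\qquad i=1,\dots,r .$$

The lag $s_{b,i}-s_{b,j}=\tau_{ij}+(i-j)\delta b$ is within $c_0w$ of $\tau_{ij}$. Different clusters are more than $D+1$ apart. Place the remaining $N-rn^d$ locations on $3\mathbb Z^d$, more than $D+1$ from every cluster. Then (A1) holds. Since $(Dn)^d\le CN$, all locations fit in a cube of volume $CN$.

*The covariance functions.* For a triple $(i,j,\zeta)$ with $i>j$ and $\zeta\in\{0,1\}$, write $\tau=\tau_{ij}$ and define

$$f(u)=\epsilon_0\,\varphi\Big(\frac{u-\tau}w\Big)\Big\{\zeta+\frac{n^{-\alpha}}2\,G\Big(\frac{u-\tau}{(i-j)\delta}\Big)\Big\},\qquad\gamma(u)=\varphi(u)+f(u)+f(-u). \tag{10}$$

Here $\epsilon_0=\exp(-C_1r^{1/d})$ for a large constant $C_1$, so that in particular $\epsilon_0\le1/r\le 1/3$. The function $G$ is of one of two types:

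$$G_\sigma(v)=\sum_b\sigma_b\varphi\{2(v-b)\}\ \text{ with }\sigma_b=\pm1,\qquad\text{or}\qquad G_\omega(v)=\cos(\omega^\top v+\omega_0)\ \text{ with }(\omega_0,\omega)\in[0,2\pi]^{d+1}.$$

In both cases $|G|\le1$ and $\|G\|_{C^\alpha}\le C$.

The only lags in the support of $f$ are those of the pair $(i,j)$ within a cluster. Thus $\Gamma[\gamma]$ is the identity except for one $2\times2$ block in each cluster. That block has unit diagonal and off-diagonal entry

$$v_b=\zeta k_b\epsilon_0+a_bG(b),\qquad k_b=\varphi\{(i-j)\delta b/w\}\in[1/2,1],\qquad a_b=k_b\epsilon_0n^{-\alpha}/2 .$$

**Lemma 4.** *If $C_1$ is large enough, then $\|f\|_*\le1/2$ and $\gamma\in\mathcal G$. Moreover, $\gamma\in\mathcal G^+$ if $G=G_\omega$, or if $G=G_\sigma$ and $\alpha\ge d/2$.*

*Proof.* Scaling and the product rule give

$$\|f\|_{C^\alpha}\le C\epsilon_0w^{-\alpha}\{1+(n\delta)^{-\alpha}\}\le C\epsilon_0r^{7\alpha}.$$

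Also $\sup_ue^{a\|u\|}|f(u)|\le2\epsilon_0e^{a(D+1)}$. Since $D\le Cr^{1/d}$, a large $C_1$ makes $\|f\|_*\le1/2$. As $|v_b|\le3\epsilon_0/2\le1/2$, we have $\Gamma[\gamma]\succeq I/2$. Hence $\gamma\in\mathcal G$.

Write $\varphi_w=\varphi(\cdot/w)$. In the two stated cases, we claim that

$$f(u)=\varphi_w(u-\tau)\int\cos(\xi^\top u+\xi_0)\,d\mu(\xi_0,\xi) \tag{11}$$

for a nonnegative measure $\mu$ of total mass at most $1/2$. For $G_\omega$, two atoms of total mass at most $3\epsilon_0/2$ suffice.

The Fourier transform of $G_\sigma$ is a fixed rapidly decreasing function times $\sum_b\sigma_be^{-\mathrm i\xi^\top b}$. By Cauchy–Schwarz and Parseval, this sum has $L^1$ norm at most $Cn^{d/2}$ on each period cell. Thus $\|\widehat G_\sigma\|_1\le Cn^{d/2}$, and this norm is unchanged by an affine change of variable in $G_\sigma$. Fourier inversion gives (11) with mass at most $C\epsilon_0(1+n^{d/2-\alpha})$. This is at most $1/2$ when $\alpha\ge d/2$ and $C_1$ is large.

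Next, the function

$$2\varphi_w(u)+e^{\mathrm i\xi_0}\varphi_w(u-\tau)+e^{-\mathrm i\xi_0}\varphi_w(u+\tau)$$

is positive definite, since its Fourier transform at $\xi'$ is $2\widehat{\varphi_w}(\xi')\{1+\cos(\xi_0-\tau^\top\xi')\}\ge0$. Multiply it by $e^{\mathrm i\xi^\top u}$, take the real part, and integrate against $\mu$. Each operation preserves positive definiteness. The result equals $f(u)+f(-u)=\gamma(u)$ for $\|u\|\ge1$, and is at most $1$ at the origin. Adding a nonnegative multiple of $\varphi$ makes it equal to $\gamma(0)=1$ there. ∎

Let $W^b$ be the $r\times r$ principal submatrix of $W$ for cluster $b$. Taking the logarithm of each $2\times2$ block gives $\Delta_W(\gamma)=\sum_bh_b(v_b)$, where

$$h_b(v)=W^b_{ij}\log\frac{1+v}{1-v}+\frac12(W^b_{ii}+W^b_{jj}-2)\log(1-v^2).$$

Say that the triple $(i,j,\zeta)$ *exposes* cluster $b$ if

$$|h_b(\zeta k_b\epsilon_0+v)-h_b(\zeta k_b\epsilon_0-v)|\ge\epsilon_0|v|/4\qquad\text{for all }|v|\le k_b\epsilon_0/2. \tag{12}$$

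**Lemma 5.** *If $W$ has rank at most $N_v$, every cluster is exposed by some triple.*

*Proof.* Suppose that $|W^b_{ij}|\ge\epsilon_0/16$ for some $i>j$. With $\zeta=0$, the left side of (12) is at least $4|W^b_{ij}||v|\ge\epsilon_0|v|/4$.

Otherwise, every off-diagonal absolute row sum of $W^b$ is below $r\epsilon_0/16<1/2$. The indices with $|W^b_{ii}|>1/2$ then define a strictly diagonally dominant submatrix, which is nonsingular. There are therefore at most $N_v=r-2$ such indices. So some pair $i>j$ has $|W^b_{ii}|,|W^b_{jj}|\le1/2$. For $k_b\epsilon_0/2\le v\le3k_b\epsilon_0/2$,

$$h_b'(v)=\frac{2W^b_{ij}+v(2-W^b_{ii}-W^b_{jj})}{1-v^2}\ge\frac{\epsilon_0}4-\frac{\epsilon_0}8=\frac{\epsilon_0}8 .$$

This gives (12) with $\zeta=1$. ∎

*Proof of Theorem 2.* There are fewer than $r^2$ triples, and $\epsilon_0n^{-\alpha}/4\le a_b\le k_b\epsilon_0/2$.

(a) By Lemma 5, one triple exposes at least $n^d/r^2$ clusters. For this triple, let $\sigma_b$ be the sign of $h_b(\zeta k_b\epsilon_0+a_b)-h_b(\zeta k_b\epsilon_0-a_b)$, chosen arbitrarily if this difference is zero. Let $\gamma_\pm$ be given by (10) with $G=G_{\pm\sigma}$. By (12),

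$$\Delta_W(\gamma_+)-\Delta_W(\gamma_-)\ge\frac{\epsilon_0^2\,n^{d-\alpha}}{16r^2}. \tag{13}$$

One of the two errors is at least half of this in absolute value.

(b) By Lemma 5, one triple exposes at least $n^d/r^2$ clusters in expectation. Use this triple with $G=G_\omega$, where $(\omega_0,\omega)$ is uniform on $[0,2\pi]^{d+1}$ and independent of $W$. The phases $\omega^\top b+\omega_0$ are uniform modulo $2\pi$ and pairwise independent. Hence

$$\mathbb E\{\Delta_W(\gamma)^2\mid W\}\ge\sum_b\mathrm{Var}\{h_b(v_b)\mid W\}.$$

The variable $G(b)$ has a symmetric distribution. The even and odd parts of $h_b(v_b)$, as functions of $G(b)$, are thus uncorrelated, and the odd part has mean zero. In an exposed cluster, the odd part has modulus at least $\epsilon_0a_b|G(b)|/8$. Since $\mathbb E\,G(b)^2=1/2$,

$$\mathbb E\,\Delta_W(\gamma)^2\ge\frac{\epsilon_0^4\,n^{d-2\alpha}}{2^{11}r^2}. \tag{14}$$

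By Fubini's theorem, (14) also holds for some fixed $(\omega_0,\omega)$.

In each of (13) and (14), take $n=1$ if the exponent of $n$ is not positive. Otherwise take $n=\lfloor(N/r)^{1/d}\rfloor\ge(N/r)^{1/d}/2$. Fixed powers of $r$ and $\epsilon_0$ are absorbed into $\exp(-CN_v^{1/d})$. Lemma 4 places the functions in the stated classes. ∎

*Proof of Corollary 1.* The rule $W=I$ is exact, so $N$ vectors always suffice. For the other upper bounds, apply Theorem 1 with $K=N$. Above the thresholds, take $t>1$ in (3) and $t>1/2$ in (4). Below them, bound the last factor by $2N$. Any single output of Algorithm 1 is a deterministic rule.

For the lower bounds, suppose that $N_v$ vectors achieve error $\varepsilon$. If $N_v\ge N-1$, then $N_v\ge N/2$. Otherwise Theorem 2 gives

$$CN_v^{1/d}\ge\log(1/\varepsilon)+p\log N,$$

with $p=(1-\alpha/d)_+$ for deterministic rules and $p=(1/2-\alpha/d)_+$ for random rules. Below the thresholds, $0<p<1$ and the right side is at least $p\log(N/\varepsilon)$. For deterministic rules on $\mathcal G^+$ with $\alpha<d/2$, use Theorem 2(b), which includes deterministic rules. ∎

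### A.3 Proof of Theorem 3

We first prove (5), using two standard facts (Golub & Meurant, 2010). First, the CG iterate satisfies

$$0\le y^\top\Gamma^{-1}y-y^\top z_l\le4\rho^{2l}y^\top\Gamma^{-1}y.$$

Second, the Lanczos quadrature for a sign vector has positive weights summing to $N$ and nodes in the spectral interval of $\Gamma$, and it is exact for polynomials of degree $2m-1$. Its error is therefore at most $2N$ times the error of best uniform approximation of the logarithm by such polynomials.

For some $c'>0$, the spectral interval lies in the range of $\omega\mapsto c'(1+\rho^2+2\rho\cos\omega)$. Moreover,

$$\log(1+\rho^2+2\rho\cos\omega)=-2\sum_{k\ge1}(-\rho)^k\cos(k\omega)/k .$$

Truncating at $k=2m-1$ gives a polynomial in $\cos\omega$ with error at most $\rho^{2m}/(1-\rho)$. This proves (5).

A maximizer $\tilde\theta$ exists because $\tilde\ell$ is continuous. Indeed, $y^\top z_l$ and the terms of $\Xi_m$ are Gauss quadratures. A $k$-point Gauss rule is the only measure with at most $k$ atoms that has the given first $2k$ moments, so by compactness it depends continuously on those moments.

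**Lemma 6.** *Under (A1)–(A3), $\mathbb E\|\ell'(\theta_0)\|^2\le CN$. There is also an event $\mathcal E$, depending only on $y$ and of probability at least $1-Ce^{-cN}$, on which $\|y\|^2\le CN$, $\sup_\Theta\|\ell''\|_2\le CN$, $\ell'(\hat\theta)=0$, and*

$$\|\hat\theta-\theta_0\|\le CN^{-1}\|\ell'(\theta_0)\|,\qquad\ell(\hat\theta)-\ell(\theta)\ge cN\|\theta-\hat\theta\|^2\quad\text{for all }\theta\in\Theta.$$

*Proof.* By (A2), $\ell$ and its partial derivatives up to order three have the form $b(\theta)+y^\top B(\theta)y$, with $|b|\le CN$ and $\|B\|_2\le C$. Such a variable has variance at most $CN$. The first claim follows because $\mathbb E\ell'(\theta_0)=0$.

Let $\mu_i\in[\lambda/\bar\lambda,\bar\lambda/\lambda]$ be the eigenvalues of $\Gamma(\theta)^{-1/2}\Gamma(\theta_0)\Gamma(\theta)^{-1/2}$. By (A3),

$$\mathbb E\ell(\theta_0)-\mathbb E\ell(\theta)=\frac12\sum_i(\mu_i-1-\log\mu_i)\ge c\|\Gamma(\theta)-\Gamma(\theta_0)\|_F^2\ge c_1N\|\theta-\theta_0\|^2$$

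for a constant $c_1>0$. Thus $-\mathbb E\ell''(\theta_0)\succeq2c_1NI$. By the bound on third derivatives, $-\mathbb E\ell''\succeq(3/2)c_1NI$ on an open ball $\mathcal B\subset\Theta$ of constant radius $r_1$ about $\theta_0$.

For fixed $\epsilon>0$ and $\|B\|_2\le C$, the Hanson–Wright inequality gives $P(|y^\top By-\mathbb E\,y^\top By|>\epsilon N)\le2e^{-c_\epsilon N}$ (Rudelson & Vershynin, 2013). Apply it to $\|y\|^2$, and to $\ell$ and the entries of $\ell''$ on a fixed fine net of $\Theta$. When $\|y\|^2\le2\bar\lambda N$, these functions and their means are $CN$-Lipschitz in $\theta$. We obtain an event $\mathcal E$ of the stated probability on which

$$\|y\|^2\le2\bar\lambda N,\qquad\sup_\Theta|\ell-\mathbb E\ell|\le c_1r_1^2N/4,\qquad\sup_\Theta\|\ell''-\mathbb E\ell''\|_2\le c_1N/2 .$$

On $\mathcal E$, we have $\ell(\theta_0)-\ell(\theta)\ge c_1r_1^2N/2$ outside $\mathcal B$, and $-\ell''\succeq c_1NI$ inside $\mathcal B$. Hence $\hat\theta\in\mathcal B$ and $\ell'(\hat\theta)=0$. The two displayed claims follow from strong concavity on $\mathcal B$ and the boundedness of $\Theta$. ∎

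Put $h(\theta)=\Delta_W\{\gamma(\cdot;\theta)\}$.

**Lemma 7.** *Under (A1) and (A2), the rule of Algorithm 1 always satisfies*

$$\sup_\Theta\|h''\|_2\le H_N:=C\exp(-cN_v^{1/d})(1+NK^{-t}).$$

*Moreover, $\{\mathbb E\|h'(\theta_0)\|^2\}^{1/2}\le C\exp(-cN_v^{1/d})(1+N^{1/2}K^{-t})$.*

*Proof.* Let $\gamma\in\mathcal G$, and let $\dot\gamma$ be real and even with $\|\dot\gamma\|_*\le L$. There is a constant $r_0>0$ such that $\eta=\varphi-(\gamma+z\dot\gamma)/\bar\lambda$ defines an admissible matrix $\Lambda_z$ for all complex $|z|\le r_0$. The function $z\mapsto Q_{\Lambda_z}(x)$ is holomorphic, and equals $\Delta_W(\gamma+z\dot\gamma)$ for real $z$. By Cauchy's integral formula, Minkowski's inequality and Lemma 3, its first two derivatives at zero obey both bounds of Lemma 3, with larger constants.

Denote these derivatives by $D_1(\dot\gamma)$ and $D_2(\dot\gamma)$, where now $\gamma=\gamma(\cdot;\theta)$. For a unit vector $e\in\mathbb R^q$, the chain rule gives

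$$\partial_eh=D_1(\partial_e\gamma),\qquad\partial_e^2h=D_2(\partial_e\gamma)+D_1(\partial_e^2\gamma).$$

Both claims now follow from (A2) and the homogeneity of $D_1$ and $D_2$. ∎

*Proof of Theorem 3.* Write $X=\|\tilde\theta-\hat\theta\|$. On $\mathcal E$, combine $\tilde\ell(\tilde\theta)\ge\tilde\ell(\hat\theta)$ with (5) and Lemmas 6 and 7:

$$\begin{aligned}cNX^2\le\ell(\hat\theta)-\ell(\tilde\theta)&\le|h(\tilde\theta)-h(\hat\theta)|+CN(\rho^{2l}+\rho^{2m})\\&\le\{\|h'(\theta_0)\|+H_N\|\hat\theta-\theta_0\|+H_NX\}X+CN(\rho^{2l}+\rho^{2m}).\end{aligned}$$

If $K_0$ is large and $N\ge K\ge K_0$, then $H_NX^2$ is at most half of the left side. Solving the resulting quadratic inequality gives

$$X\le CN^{-1}\{\|h'(\theta_0)\|+H_N\|\hat\theta-\theta_0\|\}+C(\rho^l+\rho^m)\qquad\text{on }\mathcal E .$$

Lemma 6 gives $\mathbb E(\|\hat\theta-\theta_0\|^21_{\mathcal E})\le C/N$. Together with Lemma 7, this bounds $\{\mathbb E(X^21_{\mathcal E})\}^{1/2}$ as claimed. Since $\Theta$ is bounded, the complement of $\mathcal E$ contributes at most $Ce^{-cN}$. This is absorbed in the claimed bound because $N_v\le N$.

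For the last statement, take $t>1/2$ and use $\log(1/\rho)\ge2/\sqrt{\kappa_0}$. ∎

### A.4 Proof of Theorem 4

We keep the notation of Appendix A.2, with $n$ chosen as in the proof of Theorem 2(b). A sign rule has unit diagonal and entries in $[-1,1]$. Each $W^b$ is singular, so it is not strictly diagonally dominant. It therefore has an off-diagonal entry of modulus at least $1/r$. Consequently, some pair $i>j$ satisfies

$$\sum_b\mathbb E(W^b_{ij})^2\ge n^d/r^4.$$

Take this pair in (10), with $\zeta=0$ and $G=G_\omega$, and put $Z=\sum_bW^b_{ij}v_b$. Under uniform $(\omega_0,\omega)$, the $v_b$ are uncorrelated, with mean zero and variance $a_b^2/2$. Hence some fixed $(\omega_0,\omega)$ gives

$$(\mathbb EZ^2)^{1/2}\ge\frac{\epsilon_0n^{d/2-\alpha}}{6r^2}\ge\exp(-CN_v^{1/d})N^{(1/2-\alpha/d)_+}. \tag{15}$$

With the corresponding $f$, consider the model

$$\gamma(u;\theta)=e^\theta\{\varphi(u)+\theta f(u)+\theta f(-u)\},\qquad\Theta=[-1,1],\qquad\theta_0=0.$$

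Its eigenvalues are at least $1/(2e)>1/6$. By Lemma 4, the function and its first three $\theta$-derivatives have norm at most $L_0$, so (A2) holds. The function $\theta f$ also has a representation (11), so the model lies in $\mathcal G^+$. The diagonal entries give $\|\Gamma(\theta)-\Gamma(0)\|_F^2\ge N(e^\theta-1)^2\ge N\theta^2/4$, which is (A3).

When CG and Lanczos are run to termination, $\tilde\ell=\ell-h/2$, where

$$h(\theta)=\sum_bW^b_{ij}\log\frac{1+\theta v_b}{1-\theta v_b}.$$

Since $|v_b|\le n^{-\alpha}/2$, differentiation gives $|h'(\theta)-2Z|\le Cn^{d-3\alpha}\theta^2$.

By Lemma 6 and Markov's inequality, for large $N$ there is an event $\mathcal E_1\subset\mathcal E$ on which $\hat\theta^2\le C/N$. It depends only on $y$ and has probability at least $1/2$. Write $X=|\tilde\theta-\hat\theta|$. If $\tilde\theta$ is an interior point, then on $\mathcal E_1$,

$$|h'(\tilde\theta)|=2|\ell'(\tilde\theta)-\ell'(\hat\theta)|\le CNX,\qquad\tilde\theta^2\le4X+C/N .$$

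Since $n^d\le N$, it follows that

$$|Z|\le CNX+Cn^{d-3\alpha}/N. \tag{16}$$

If instead $\tilde\theta=\pm1$, then $X\ge1/2$ for large $N$, while $|Z|\le N$. So (16) holds on all of $\mathcal E_1$.

The last term of (16) tends to zero, both when $n=1$ and when $n=\lfloor(N/r)^{1/d}\rfloor$. Since $Z$ is independent of $\mathcal E_1$,

$$CN(\mathbb EX^2)^{1/2}\ge(\mathbb EZ^2/2)^{1/2}-o(1).$$

Combining this with (15) proves the theorem. ∎
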